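\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{\textbf{On the Best Finite Sum Approximation of Random Measures in the L\'evy Metric, with Applications to Bayesian Nonparametric Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a random measure $\mu=\sum_{i\ge1}p_i\delta_{\theta_i}$, with $p_1\ge p_2\ge\cdots$, can be approximated in the L\'evy metric by a sum of $n$ atoms whose weights are independent of their i.i.d.\ locations. The weights of the sum and its coupling with $\mu$ are arbitrary. For the stable, generalized gamma, stable-beta, normalized inverse-Gaussian and two-parameter Poisson-Dirichlet processes of index $\alpha\in(0,1)$, we show that the smallest possible error is asymptotic to $\kappa_\alpha\,p_n\log n$. The constant $\kappa_\alpha$ solves an extremal problem for Laplace transforms. The best truncation has an error larger by a factor of order $n/\log n$. The proof rests on a coupling of Koml\'os-Major-Tusn\'ady type that attains the optimal constant. For the beta process, in contrast, truncation is shown to be of optimal order.

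\vspace{9pt}\noindent\textsc{Key words:} Beta process, Finite approximations, L\'evy metric, Pitman-Yor process, Random measures, Strong approximation.

\vspace{9pt}\noindent\textbf{MSC 2020} Primary 60G57, 60F17; Secondary 62F15, 60G51.
\end{abstract}

\section{Introduction}

The aim of this paper is to find the most accurate approximation of a discrete random measure $\mu=\sum_{i\ge1}p_i\delta_{\theta_i}$ by a sum
\begin{equation}\label{sum}
\mu_n=\sum_{i=1}^n p_{i,n}\delta_{\theta_{i,n}},
\end{equation}
where the locations $\theta_{i,n}$ are i.i.d.\ with the same distribution $\Pi$ as the $\theta_i$, and the weights $p_{i,n}\ge0$ are independent of these locations. Sums of this form are what is computed in place of most nonparametric priors. Al-Labadi (2016) studied their vague convergence through the L\'evy metric $d_L$. He also proposed choosing new weights for each $n$, instead of truncating the series of Ferguson and Klass (1972) or Wolpert and Ickstadt (1998). This raises two questions: how much can be gained by choosing the weights freely, and how should they be chosen?

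We answer both for the standard priors with power-law weights $p_n\asymp n^{-1/\alpha}$, $0<\alpha<1$. The least achievable error is
\begin{equation}\label{main}
d_L(\mu_n,\mu)\sim\kappa_\alpha\,p_n\log n\qquad\text{in probability},
\end{equation}
where $p_n$ is the $n$th largest weight of $\mu$ and $\kappa_\alpha$ depends only on $\alpha$. The obstruction is that $n$ independent locations leave intervals of probability about $(\log n)/n$ almost empty. We show that the masses of the lightest intervals at this scale are the only obstruction.

Campbell, Huggins, How and Broderick (2019) and Lee, Miscouridou and Caron (2023) analyze truncated series, whose error is at best of order $np_n$. Nguyen, Huggins, Masoero, Mackey and Broderick (2024) treat i.i.d.\ weights, with the error measured on the law of the data. Matching the moments of a L\'evy measure by a finite measure is used by Kohatsu-Higa, Ortiz-Latorre and Tankov (2014) to reduce weak errors. Asmussen and Rosi\'nski (2001) replace small jumps by a Brownian motion, and Dereich (2011) bounds the resulting pathwise error by the method of Koml\'os, Major and Tusn\'ady (1975, 1976). That method can also give an upper bound of the order in (\ref{main}), but not the constant. Our lower bound adapts the argument of B\'artfai (1966) and Erd\H{o}s and R\'enyi (1970). To the best of our knowledge, both the lower bound over all sums (\ref{sum}) and a coupling that meets it are new.

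Section 2 defines $\kappa_\alpha$, proves the lower bound and constructs the coupling. Section 3 derives (\ref{main}), gives an algorithm and treats the beta process. Section 4 compares the result with other methods, and Section 5 concludes. The classical results (A1)--(A5) used in the proofs are stated in Appendix A.

\section{Optimal Finite Sums in the L\'evy Metric}

Throughout, $\Pi$ has a bounded density on $\mathbb{R}$ and $0<\alpha<1$. Let $\mathcal S_n$ be the class of random measures of the form (\ref{sum}). For finite measures, write $\mu(x)=\mu((-\infty,x])$ and
\[
d_L(\mu,\mu')=\inf\{h>0:\ \mu(x-h)-h\le\mu'(x)\le\mu(x+h)+h\ \text{ for all }x\}.
\]
Thus $d_L\le d_\infty$, where $d_\infty(\mu,\mu')=\sup_x|\mu(x)-\mu'(x)|$. The letter $C$ denotes positive constants that may change from line to line.

For a measure $F$ on $(0,\infty)$ with $\int\min(1,s)F(ds)<\infty$, put
\[
f_F(x)=x\int(1-e^{-s/x})\,F(ds),\qquad m_F(\ell)=\sup_{x>0}\{\ell f_F(x)-x\},\qquad x,\ell>0 .
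\]
The function $f_F$ is nondecreasing and concave. Hence $m_F(\ell)/\ell$ is nonnegative and nondecreasing, and
\begin{equation}\label{dual}
f_F(x)=\inf_{\ell>0}\frac{m_F(\ell)+x}{\ell}.
\end{equation}
For the stable L\'evy measure $\nu(ds)=\alpha s^{-1-\alpha}ds/\Gamma(1-\alpha)$ we have
\[
f_\nu(x)=x^{1-\alpha},\qquad m_\nu(\ell)=\frac{\alpha}{1-\alpha}\big((1-\alpha)\ell\big)^{1/\alpha}.
\]

\begin{definition}
Let $D_\alpha$ be the infimum of all $D>0$ for which some measure $F$ of total mass at most $1$ satisfies
\begin{equation}\label{band}
(x-D)_+^{1-\alpha}\le f_F(x)\le(x+D)^{1-\alpha}\qquad\text{for all }x>0 .
\end{equation}
Set $\kappa_\alpha=\frac12\Gamma(1-\alpha)^{1/\alpha}D_\alpha$.
\end{definition}

\begin{lemma}\label{constant}
\begin{enumerate}
\item $\alpha(1-\alpha)^{(1-\alpha)/\alpha}\le D_\alpha\le\alpha/(1-\alpha)$.
\item If $0<D<D_\alpha$, there is $R>1$ such that every $F$ of mass at most $1$ has $|m_F(\ell)-m_\nu(\ell)|>D$ for some $\ell\in[1/R,R]$.
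\end{enumerate}
\end{lemma}

\begin{proof}
Condition (\ref{band}) says that $|f_F(x)^{1/(1-\alpha)}-x|\le D$. Since $f_F(x)\le x$, we get $D\ge\max_x(x-x^{1/(1-\alpha)})$, which is the lower bound in part 1. The Bernstein function $(\lambda/(1+\lambda))^\alpha$ is the Laplace exponent of a measure $F$ of mass $1$. For this measure,
\[
0\le x-f_F(x)^{1/(1-\alpha)}=x\big\{1-(1+1/x)^{-\alpha/(1-\alpha)}\big\}\le\frac{\alpha}{1-\alpha}.
\]

If part 2 fails, then for every $R$ there is $F_R$ of mass at most $1$ with $|m_{F_R}-m_\nu|\le D$ on $[1/R,R]$. Fix $x>0$. By (\ref{dual}), $\limsup_{R\to\infty}f_{F_R}(x)\le(x+D)^{1-\alpha}$. Next consider the ratio $(m_{F_R}(\ell)+x+D)/\ell$. It is at least $x^{1-\alpha}$ for $\ell\in[1/R,R]$, at least $Rx$ for $\ell<1/R$, and at least $(m_\nu(R)-D)/R$ for $\ell>R$. Hence $f_{F_R}(x+D)\ge x^{1-\alpha}$ for large $R$.

Along a subsequence, $F_R$ converges weakly on $[0,\infty]$, and the limit satisfies (\ref{band}). The upper inequality excludes mass at $\infty$, and mass at $0$ does not contribute. This contradicts $D<D_\alpha$.
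\end{proof}

The next lemma is an Erd\H{o}s-R\'enyi law that is uniform in the weights. Let $w=(w_i)$ be a summable nonnegative sequence, let $u_i$ be i.i.d.\ uniform on $[0,n]$, and let $L=\log n$. Write $f_w$ and $m_w$ for the functions associated with $F=n^{-1}\sum_{w_i>0}\delta_{w_i}$, and put
\[
M_w(\ell)=\frac1L\ \inf_{0\le t\le n-\ell L}\ \sum_i w_i\,I(t<u_i\le t+\ell L).
\]

\begin{lemma}\label{ER}
Fix $0<\ell'<\ell<\ell''$ and $\epsilon,y_0>0$. As $n\to\infty$,
\begin{enumerate}
\item $\PP\{M_w(\ell)<m_w(\ell')\}\to0$ uniformly in $w$;
\item $\PP\{M_w(\ell)>m_w(\ell'')+\epsilon\}\to0$ uniformly in all $w$ with $m_w(\ell'')\le y_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(\lambda)=n^{-1}\sum_i(1-e^{-\lambda w_i})=\lambda f_w(1/\lambda)$. The mass $W$ of an interval of length $tL$ satisfies
\begin{equation}\label{laplace}
\E e^{-\lambda W}=\prod_i\Big(1-\frac{tL}{n}(1-e^{-\lambda w_i})\Big)\le e^{-tL\Psi(\lambda)} .
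\end{equation}

For part 1, take $t\in(\ell',\ell)$. If $0\le y<m_w(\ell')$, some $\lambda$ has $\ell'\Psi(\lambda)-\lambda y>1$, and so $\PP(W\le yL)\le n^{-t/\ell'}$. For large $n$, every interval of length $\ell L$ contains one of the at most $n$ intervals of length $tL$ with an integer left endpoint. A union bound proves part 1.

For part 2, take $\ell_1\in(\ell,\ell'')$. Let $x$ maximize $\ell_1f_w(x)-x+\frac\epsilon2\log x$, and set $\lambda=1/x$. Then $\ell_1f_w'(x)=1-\epsilon/(2x)$, which gives $x\ge\epsilon/2$ and
\[
\Psi(\lambda)-\lambda\Psi'(\lambda)=f_w'(x)\le\frac1{\ell_1},\qquad
0\le\ell_1\Psi'(\lambda)=\ell_1f_w(x)-x+\frac\epsilon2\le m_w(\ell'')+\frac\epsilon2 .
\]
Since also $\ell''f_w(x)\le x+y_0$, the numbers $x$, $\lambda$ and $\Psi(\lambda)$ are bounded independently of $w$ and $n$.

Now take $t=\ell$ and tilt the law of $W$ by $e^{-\lambda W}$. The indicators in $W$ remain independent, with success probabilities $(\ell L/n)e^{-\lambda w_i}(1+O(L/n))$. So $W$ has tilted mean $\ell L\Psi'(\lambda)+o(1)$ and tilted variance $O(L)$. By the product in (\ref{laplace}), $\log\E e^{-\lambda W}=-\ell L\Psi(\lambda)+o(1)$. Chebyshev's inequality under the tilted law then gives
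\[
\PP\{W\le(m_w(\ell'')+\epsilon)L\}\ge\tfrac12\exp\{-\ell Lf_w'(x)-C\sqrt L\}\ge n^{-\ell/\ell_1-o(1)} .
\]
There are $\lfloor n/(\ell L)\rfloor$ disjoint intervals of length $\ell L$. By (A4), the probability that all of them have a larger mass tends to $0$.
\end{proof}

The lower bound needs no assumption on the weights beyond their decay.

\begin{theorem}\label{lower}
Let $\mu=\sum_ip_i\delta_{\theta_i}$, where the $\theta_i$ are i.i.d.\ $\Pi$ and independent of $(p_i)$. Suppose that $i^{1/\alpha}p_i\to\zeta$ almost surely, for a random variable $\zeta\in(0,\infty)$. Then, for any $\mu_n\in\mathcal S_n$ defined on the same probability space and any $0<\kappa<\kappa_\alpha$,
\[
\PP\{d_L(\mu_n,\mu)\le\kappa\,p_n\log n\}\to0 .
\]
\end{theorem}

\begin{proof}
Denote the event by $\Omega_n$. Put $b=\Gamma(1-\alpha)^{1/\alpha}\zeta$ and $D_1=2\kappa\,\Gamma(1-\alpha)^{-1/\alpha}$. Choose $D\in(D_1,D_\alpha)$, and take $R$ from Lemma \ref{constant}. Map the locations to $[0,n]$ by $\theta\mapsto n\Pi(\theta)$, and let $w=(n^{1/\alpha}p_i)_i$ and $w'=(n^{1/\alpha}p_{i,n})_i$. Lemma \ref{ER} applies to each of $\mu$ and $\mu_n$ conditionally on its own weights, whatever their joint law.

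By Riemann sums, $f_w(x)\to b^\alpha x^{1-\alpha}$ almost surely, and by concavity $m_w(\ell)\to b\,m_\nu(\ell)$. Hence $M_w(\ell)\to b\,m_\nu(\ell)$ in probability for every $\ell$.

If $d_L(\mu_n,\mu)<h$, then $\mu((x+h,y-h])\le\mu_n((x,y])+2h$ for all $x<y$, and the same holds with $\mu$ and $\mu_n$ interchanged. On $\Omega_n$ we may take $h=\kappa p_nL(1+o(1))$. Then $nh=o(L)$, and $\Pi$ has a bounded density. So for fixed $\ell_1<\ell_2$ we have, on $\Omega_n$,
\[
M_w(\ell_1)\le M_{w'}(\ell_2)+bD_1+o_P(1),\qquad M_{w'}(\ell_1)\le M_w(\ell_2)+bD_1+o_P(1).
\]
The second inequality and part 1 of Lemma \ref{ER} give $m_{w'}(\ell)\le b(m_\nu(\ell)+D_1)+o_P(1)$ on $\Omega_n$, because $m_\nu$ is continuous. In particular $m_{w'}(\ell)$ is bounded in probability on $\Omega_n$, so part 2 applies. With the first inequality, it gives $m_{w'}(\ell)\ge b(m_\nu(\ell)-D_1)-o_P(1)$ on $\Omega_n$.

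Use these bounds on a fine finite grid of values of $\ell$, together with monotonicity. Outside an event of probability $o(1)$, we find that $\Omega_n$ implies $|m_{w'}/b-m_\nu|\le D$ on $[1/R,R]$. But $m_{w'}/b=m_F$ for $F=n^{-1}\sum_{w'_i>0}\delta_{w'_i/b}$, which has mass at most $1$. This is excluded by Lemma \ref{constant}.
\end{proof}

We turn to the upper bound. For a L\'evy measure $F$ with bounded support, put $f_F^+(x)=x\int(e^{s/x}-1)F(ds)$ and, for $u\ge0$,
\[
v_F^-(u)=\sup_{x>0}\{f_F(x)-ux\},\qquad v_F^+(u)=\inf_{x>0}\{f^+_F(x)+ux\}.
\]
These are the endpoints of the interval on which the Cram\'er rate function of the corresponding driftless subordinator is at most $u$. The following lemma turns a near-minimizer of (\ref{band}) into a measure suitable for coupling.

\begin{lemma}\label{regular}
Let $D>D_\alpha$, $\epsilon>0$ and $k\ge3$. There are $K<\infty$ and a finite measure $\nu_B$ on $(0,K]$ with the following properties, where $\nu_A$ is the restriction of $\nu$ to $(0,K]$.
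\begin{enumerate}
\item $\nu_B=\nu$ on $(K/2,K]$, and $\nu_B((0,K])+\nu((K,\infty))\le1+\epsilon$.
\item $\int s^j\nu_A(ds)=\int s^j\nu_B(ds)$ for $j=1,\ldots,k$.
\item $|v_{\nu_A}^\pm(u)-v_{\nu_B}^\pm(u)|\le Du$ for all $u\ge0$ and both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $D_\alpha<D_0<D_1<D$, and a measure $F$ of mass at most $1$ satisfying (\ref{band}) with $D_0$. Put $\eta=f_F-f_\nu$ and $\Xi(\lambda)=\int(1-e^{-\lambda s})(F-\nu)(ds)=\lambda\eta(1/\lambda)$. Then $|\eta(x)|\le C(1+x)^{-\alpha}$ and $|\Xi(\lambda)|\le C\lambda^{1+\alpha}$.

\emph{Step 1: changing the tail.} Let $\pi$ be a smooth probability density with compact support in $(1,2)$, and let $\chi(s)=\int e^{-st}\pi(t)dt$. For large $R$, the signed measure $\chi(s/R)(F-\nu)(ds)$ has the transform
\[
\lambda\mapsto\int\{\Xi(\lambda+t/R)-\Xi(t/R)\}\,\pi(t)\,dt .
\]
By integration by parts, its $j$th derivative is $O(R^{j-1-\alpha})$ on $[0,1/R]$ for $j\ge1$. In particular, the $j$th moment of the signed measure is $O(R^{j-1-\alpha})$.

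We make two corrections. First, delete the part beyond a level $K_R\ge2R$, chosen so that
\[
\int_{s>K_R}(s/R)^j\chi(s/R)(F+\nu)(ds)\le R^{-1-\alpha},\qquad j=0,\ldots,k.
\]
Second, cancel the moments of orders $1,\ldots,k$ by adding a density $R^{-2-\alpha}P_R(s/R)$ on $[R,2R]$, with $P_R$ a polynomial of degree less than $k$. Its coefficients solve a fixed nonsingular linear system with a bounded right-hand side, so they are bounded.

Let $F_R$ be $\nu$ plus the corrected signed measure. On $[R,2R]$, the added density is smaller than that of $(1-\chi(s/R))\nu(ds)$ by a factor $O(1/R)$. So $F_R\ge0$ for large $R$. Its mass is at most $1+O(R^{-\alpha})$, and it equals $\nu$ beyond $K_R$.

Define $\Xi_R$ and $\eta_R$ from $F_R$ in the same way as $\Xi$ and $\eta$. For $\lambda\le1/R$, Taylor's formula gives $|\Xi_R(\lambda)|\le CR^{2-\alpha}\lambda^3$. For $\lambda\ge1/R$, the displayed transform gives $|\Xi_R(\lambda)|\le C\lambda^{1+\alpha}$. By subadditivity of Laplace exponents, $|\Xi_R-\Xi|\le CR^{-\alpha}$. Thus, with $C$ independent of $R$,
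\begin{gather*}
|\eta_R(x)|\le C(1+x)^{-\alpha},\qquad|\eta_R(x)-\eta(x)|\le CxR^{-\alpha},\\
|\eta_R(x)|\le CR^{2-\alpha}x^{-2}\quad\text{for }x\ge R .
\end{gather*}

\emph{Step 2: averaging.} Given $N$, choose large numbers $R_1,x_1,\ldots,R_N,x_N$ in turn, with $0=x_0<x_1<\cdots<x_N$, so that
\[
|\eta_{R_j}-\eta|\le\frac{(1+x)^{-\alpha}}N\ \text{ for }x\le x_{j-1},\qquad
|\eta_{R_j}|\le\frac{(1+x)^{-\alpha}}N\ \text{ for }x\ge x_j .
\]
Let $F^*=N^{-1}\sum_jF_{R_j}$ and $\eta^*=f_{F^*}-f_\nu$. At each $x$, at most one index $j$ is covered by neither estimate. Hence $|\eta^*(x)-t(x)\eta(x)|\le C(1+x)^{-\alpha}/N$ for some $t(x)\in[0,1]$. For large $N$ it follows that $F^*$ satisfies (\ref{band}) with $D_1$; the lower inequality is automatic for $x\le D_1$. Moreover, $F^*$ has mass at most $1+\epsilon$, and $F^*-\nu$ is carried by some $(0,K_0]$ and has vanishing moments of orders $1,\ldots,k$.

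\emph{Step 3: removing the large jumps.} Let $\nu_B$ be the restriction of $F^*$ to $(0,K]$, where $K\ge8(K_0+D)$. Parts 1 and 2 hold. We write $f_A$ for $f_{\nu_A}$, and so on. The constants below do not depend on $K$.

Part 3 with the minus sign follows from $f_B(x)\le f_A(x+D)$ and $f_A(x)\le f_B(x+D)$. Since $f_B=f_A+\eta^*$, these two inequalities say that
\begin{equation}\label{shift}
\max\{\eta^*(x),-\eta^*(x+D)\}\le f_A(x+D)-f_A(x).
\end{equation}
Because two moments vanish, $|\eta^*(x)|\le Cx^{-2}$. On the other hand,
\[
f_A'(t)=\int\{1-(1+s/t)e^{-s/t}\}\,\nu_A(ds)\ge C^{-1}t^{-2}\min(t,K)^{2-\alpha}.
\]
So there is $x^*$ such that (\ref{shift}) holds whenever $x,K\ge x^*$. For $x\le x^*$, the left side of (\ref{shift}) is at most $(x+D_1)^{1-\alpha}-x^{1-\alpha}$, by (\ref{band}) and concavity. The right side is at least $(x+D)^{1-\alpha}-x^{1-\alpha}-D\nu((K,\infty))$. Hence (\ref{shift}) holds for all $x$ when $K$ is large.

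For the plus sign, Taylor's formula gives $|f_A^+(x)-f_B^+(x)|\le Cx^{-2}e^{K_0/x}$. The inequality $(y-1)e^y+1\ge\frac12y^2e^{y/2}$, valid for $y\ge0$, gives
\[
-(f_A^+)'(t)\ge C^{-1}K^{2-\alpha}t^{-2}e^{K/(4t)}.
\]
Integrate over $[x,x+\min(x,D)]$ and use $\min(x,D)e^{D/x}\ge D$ to get
\[
f_A^+(x)-f_A^+(x+D)\ge C^{-1}K^{2-\alpha}x^{-2}e^{K_0/x}.
\]
For large $K$ we obtain $f_B^+(x+D)\le f_A^+(x)$ and $f_A^+(x+D)\le f_B^+(x)$, which proves part 3.
\end{proof}

We also need a quantile estimate of Tusn\'ady's type; see Mason and Zhou (2012) for a survey. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{quantile}
Let $A$ be a driftless subordinator whose L\'evy measure $F\ne0$ has bounded support, and let $Q_r$ be the quantile function of $A(r)$. Put $q(y)=v_F^+(y^2/2)$ for $y\ge0$ and $q(y)=v_F^-(y^2/2)$ for $y\le0$. Let $r\to\infty$ through integers, and let $z,z'$ depend on $r$ with $|z'-z|\le r^{-1/2}$. Then
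\[
Q_r(\Phi(z'))-r\,q(z/\sqrt r)=
\begin{cases}O(1)&\text{if }z/\sqrt r\to0,\\ o(r)&\text{if }z/\sqrt r\to y\ne0.\end{cases}
\]
Also, $q$ is smooth near $0$, and its second-order Taylor polynomial there depends only on the first three moments of $F$.
\end{lemma}

\begin{proof}
Let $I$ be the rate function of $A(1)$, and let $c_j=\int s^jF(ds)$ be its cumulants. Near $0$ we have $I(q(y))=y^2/2$, so $q$ is smooth and
\[
q(y)=c_1+\sqrt{c_2}\,y+\frac{c_3}{6c_2}y^2+O(|y|^3).
\]
Suppose that $0\le z=o(\sqrt r)$. Let $x=rq(z/\sqrt r)$, and let $\hat x=(x-rc_1)/\sqrt{rc_2}=z+O(z^2/\sqrt r)$. The logarithmic derivative of $e^{t^2/2}(1-\Phi(t))$ is $O(1/(1+t))$ for $t\ge0$. So (A2) gives
\[
\PP\{A(r)>x\}=(1-\Phi(z))\Big\{1+O\Big(\frac{1+z}{\sqrt r}\Big)\Big\}=1-\Phi\big(z+O(r^{-1/2})\big).
\]
The lower tail is treated in the same way. A change of $O(r^{-1/2})$ in $z$ changes $x$ by $O(1)$, which proves the first case.

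In the second case, the relevant normal tail probability is $\exp\{-r(y^2/2+o(1))\}$. The claim follows from the large deviation part of (A2), since $A(r)\ge0$ and $I$ is continuous on $(0,\infty)$ and strictly monotone on each side of $c_1$.
\end{proof}

The next theorem is the main step. The small jumps of two processes are coupled by quantiles on short intervals. The resulting discrepancy is then absorbed by two large jumps, half just before it arises and half just after. This splitting produces the factor $1/2$ in $\kappa_\alpha$.

\begin{theorem}\label{coupling}
Let $\gamma=5/(1-\alpha)$, and let $D,K,\nu_A,\nu_B$ be as in Lemma \ref{regular} with $k\ge2\gamma+2$. Let $\nu_T$ be a finite measure on $(K,\infty)$ that agrees with $\nu$ on $(K,\sqrt T]$. For every $\epsilon>0$, the driftless subordinators $X$ and $Y$ with L\'evy measures $\nu_A+\nu_T$ and $\nu_B+\nu_T$ can be coupled so that, with probability tending to $1$ as $T\to\infty$,
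\[
\sup_{t\le T}|X(t)-Y(t)|\le\Big(\frac D2+\epsilon\Big)\log T,\qquad|X(T)-Y(T)|\le\epsilon\log T .
\]
\end{theorem}

\begin{proof}
It suffices to prove this with a constant multiple of $\epsilon$ in place of $\epsilon$. We may change either law by $o(1)$ in total variation, since a coupling can be transferred back at the cost of an event of probability $o(1)$.

\emph{Step 1: sites, cells and large jumps.} Let $L=\log T$, and let $A,B$ be driftless subordinators with L\'evy measures $\nu_A,\nu_B$. By Chernoff's bound with parameter $4/\epsilon$, there is $\beta>0$ such that, for $r=\lceil\beta L\rceil$ and large $T$,
\begin{equation}\label{cap}
\PP\{A(r)>\epsilon L\}\le T^{-3},\qquad\PP\{B(r)>\epsilon L\}\le T^{-3}.
\end{equation}
Put $H=L^{\gamma+1}$, $N=\lceil LH^\alpha\rceil$, $\Lambda=Nr$ and $\sigma=\sqrt2\,L^\gamma$. The choice of $\gamma$ gives, for large $T$,
\begin{equation}\label{scales}
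\Lambda\ge L^2,\qquad\Lambda L^2=o(\sigma),\qquad N\le L^\gamma .
\end{equation}
Call $((j-1)\Lambda,j\Lambda]$ the $j$th \emph{cell}, and divide it into $N$ \emph{sites} of length $r$. Let $J=\lceil T/\Lambda\rceil$. We generate the jumps larger than $K$ on the cells $0,\ldots,J+1$.

Consider \emph{reserve} jumps that arrive at rate $c_0H^{-\alpha}$, where $c_0=\alpha/(16\Gamma(1-\alpha))$. The size of each is a uniform variable on $[2H,3H]$ plus an independent $N(0,\sigma^2/2)$ noise. If those whose noise exceeds $H$ in absolute value are discarded, the remaining L\'evy density is at most $c_0H^{-1-\alpha}$ and is carried by $[H,4H]$. It is therefore dominated by $\nu_T$. The probability of any discard is $O(Te^{-L^2/2})$. So we may take the large jumps to be the reserve jumps, without discarding, together with an independent remainder.

The expected number of reserve jumps in a cell is of order $L^2$. With probability $1-o(1)$ every cell has at least two, and we condition on their times. For $1\le j\le J$, assign to cell $j$ the last reserve jump of cell $j-1$ and the first of cell $j+1$. Let $\omega_j(t)$ equal $0$ before the earlier of these, $1/2$ from then until the later one, and $1$ from the later one on.

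Let $G_j$ and $G_j'$ be the sums of the two assigned noises in $X$ and in $Y$. They are $N(0,\sigma^2)$ and independent of the corresponding differences of noises. We use the same differences, and the same values of all other variables describing large jumps, in both processes. Then $X(t)-Y(t)=V(t)-V(0)$, where
\begin{equation}\label{V}
V(t)=\sum_{j=1}^J\big\{A_j(t)-B_j(t)+(G_j-G_j')\,\omega_j(t)\big\}.
\end{equation}
Here $A_j(t)$ and $B_j(t)$ are the increments of $A$ and $B$ over the part of cell $j$ up to time $t$. Write $\bar A_j,\bar B_j$ for the increments over the whole cell. It remains to couple $(A,(G_j))$ with $(B,(G_j'))$, keeping the two components of each pair independent.

\emph{Step 2: the cell totals.} Let $U_j=\bar A_j+G_j$ and $U_j'=\bar B_j+G_j'$. We claim that these sequences can be coupled so that, with probability $1-o(1)$,
\begin{equation}\label{skeleton}
\max_{m\le J}\Big|\sum_{j\le m}(U_j-U'_j)\Big|\le\epsilon L .
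\end{equation}
In law, the $U_j$ are the cell increments of $A$ plus an independent Brownian motion with variance $\sigma^2/\Lambda\to\infty$ per unit time. Let $\xi$ be a centered increment of this sum over a time $t_0$.

Fix $\lambda>0$ and put $h(x)=\cosh(2\lambda x)-1-2\lambda^2x^2$. Then $\lambda|x|^3e^{\lambda|x|}\le x^2/2+C_\lambda h(x)$ for all $x$. By the L\'evy-Khintchine formula, $\E h(\xi)=t_0\int h\,d\nu_A+O(t_0^2)$ as $t_0\to0$ with $T$ fixed. Since $\E\xi^2\ge t_0\sigma^2/\Lambda$, the condition of (A1) holds when $T$ is large and $t_0$ is a small enough divisor of $\Lambda$.

The same is true for $B$, with the same means and variances. Couple both sequences to one Gaussian random walk by (A1). The total variance is $T^{1+o(1)}$, so each error is at most $L/(c\lambda)$ with probability $1-o(1)$, where $c$ is the absolute constant in (A1). Taking $\lambda=2/(c\epsilon)$ proves (\ref{skeleton}).

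\emph{Step 3: the site increments.} By (\ref{cap}), we may replace the laws of the site increments by their versions conditioned on $[0,\epsilon L]$, and (\ref{skeleton}) can still be achieved. Let $\tilde Q_A,\tilde Q_B$ be the quantile functions of these capped laws. Put $\lambda_0=2L/\sigma$, and let $Q_A^\pm,Q_B^\pm$ be the quantile functions of the capped laws tilted by $e^{\pm\lambda_0x}$.

First generate $(U_j)$ and $(U_j')$. Then take independent standard normal variables $Z_i$, one for each site. Within each cell, generate the site increments $\xi_i$ of $A$ in order: $\xi_i$ is the $\Phi(Z_i)$-quantile of its conditional law given $U_j$ and the earlier increments. Generate the site increments $\xi_i'$ of $B$ in the same way from $U_j'$ and the same $Z_i$. Set $G_j=U_j-\bar A_j$ and $G_j'=U_j'-\bar B_j$, and fill in the paths inside the sites from their conditional laws. Both marginal laws are correct.

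With probability $1-o(1)$, all $|U_j|$ and $|U_j'|$ are at most $\sigma L$. Given $U_j=u$, the increments in cell $j$ have a density proportional to $\exp\{-(u-\sum_ix_i)^2/(2\sigma^2)\}$ with respect to the product of the capped laws. If $|u|\le\sigma L$, its logarithm is $\lambda_0$-Lipschitz in each coordinate on $[0,\epsilon L]^N$. This property is preserved when other coordinates are fixed or integrated out. By the likelihood ratio order, $\xi_i$ therefore lies between $Q_A^-(\Phi(Z_i))$ and $Q_A^+(\Phi(Z_i))$. The same holds for $B$. Hence
\begin{equation}\label{envelope}
|\xi_i-\xi_i'|\le\Delta(Z_i),\qquad
\Delta(z)=\big\{\max(Q_A^+,Q_B^+)-\min(Q_A^-,Q_B^-)\big\}(\Phi(z)),
\end{equation}
and the bounds $\Delta(Z_i)$ are i.i.d.

\emph{Step 4: estimates for $\Delta$.} We have
\[
\Delta\le\big\{|\tilde Q_A-\tilde Q_B|+(Q_A^+-Q_A^-)+(Q_B^+-Q_B^-)\big\}\circ\Phi.
\]
The variables $A(1)$ and $B(1)$ have the same first $k$ cumulants. They satisfy Cram\'er's condition, because their L\'evy measures have absolutely continuous parts. By (A3) and (\ref{cap}), the two capped distribution functions differ by $o(L^{-\gamma})$ uniformly. So the first term has mean $o(L^{1-\gamma})$. The mean of each other term is a difference of tilted means, which is at most $2\lambda_0(\epsilon L)^2$. By (\ref{scales}),
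\begin{equation}\label{mean}
N\,\E\Delta(Z_1)=o(L).
\end{equation}

On $[0,\epsilon L]$, the capped and tilted laws have density $1+O(L^{-2})$ with respect to the original laws. The discarded mass is at most $T^{-3}$, whereas both normal tails at $z$ are at least $T^{-2}/(C\sqrt L)$ when $z^2\le4L$. For such $z$, the values $Q_A^\pm(\Phi(z))$ therefore lie between the quantiles of $A(r)$ at $\Phi(z-r^{-1/2})$ and $\Phi(z+r^{-1/2})$, and likewise for $B$.

Let $q_A,q_B$ be the functions of Lemma \ref{quantile}. By Lemma \ref{regular}, $|q_A(y)-q_B(y)|\le Dy^2/2$ for all $y$, and the difference is $O(|y|^3)$ near $0$. Applying Lemma \ref{quantile} along subsequences on which $z/\sqrt r$ converges, we get, for large $T$,
\[
\Delta(z)\le C\ \text{ if }|z|\le\log L,\qquad
\Delta(z)\le C+(D+\epsilon)z^2/2\ \text{ if }z^2\le4L .
\]
Let $\tau=1/(D+2\epsilon)$. These two bounds and (\ref{mean}) give
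\[
\E\big[e^{\tau\Delta(Z_1)};Z_1^2\le4L\big]\le1+C\,\E\Delta(Z_1)+Ce^{-(\log L)^2/C}=1+o(L/N).
\]
With probability $1-o(1)$, all $Z_i^2$ are at most $4L$. Let $\Sigma_j$ be the sum of $\Delta(Z_i)$ over the sites in cells $j-1$, $j$ and $j+1$. By Markov's inequality, the probability that $\Sigma_j>(D+3\epsilon)L$ while all $Z_i^2\le4L$ is at most $T^{-\tau(D+3\epsilon)+o(1)}=o(1/T)$. So, with probability $1-o(1)$,
\begin{equation}\label{max}
\max_j\Sigma_j\le(D+3\epsilon)L .
\end{equation}

\emph{Step 5: conclusion.} Substituting the definitions of $G_j$ and $G_j'$ in (\ref{V}) gives
\[
V(t)=\sum_j(U_j-U_j')\omega_j(t)+\sum_j\big\{A_j(t)-B_j(t)-(\bar A_j-\bar B_j)\omega_j(t)\big\}.
\]
Since $\omega_j(t)\in[0,1]$ is nonincreasing in $j$, summation by parts and (\ref{skeleton}) bound the first sum by $\epsilon L$.

If $t$ is in cell $j$, only the cells $j-1$, $j$ and $j+1$ contribute to the second sum. Each of their sites not containing $t$ contributes $\xi_i-\xi_i'$ multiplied by $0$, $1/2$ or $-1/2$. The site containing $t$ contributes at most $|\xi_i-\xi_i'|/2+\epsilon L$ in absolute value, because the paths are nondecreasing. By (\ref{envelope}),
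\[
|V(t)|\le\tfrac12\Sigma_j+2\epsilon L .
\]
For the two cells containing $0$ and $T$, we have $\Sigma_j=o_P(L)$ by (\ref{mean}). So $|V(0)|$ and $|V(T)|$ are at most $3\epsilon L$ with probability $1-o(1)$. Together with (\ref{max}), this proves both assertions.
\end{proof}

\section{Applications to Bayesian Nonparametric Priors}

Let $p_1>p_2>\cdots$ be the points of a Poisson process whose intensity is a L\'evy density $\rho$ on $(0,\infty)$, and let the $\theta_i$ be i.i.d.\ $\Pi$ and independent of them. We say that $\sum_ip_i\delta_{\theta_i}$ is a \emph{completely random measure of index} $\alpha$ if, for some $a>0$,
\begin{equation}\label{H}
\int_0^1\Big|\rho(s)-\frac{a\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}\Big|\,ds<\infty .
\end{equation}
This includes the stable process, the generalized gamma process (Brix, 1999) and the stable-beta process (Teh and G\"or\"ur, 2009). The normalized inverse-Gaussian process (Lijoi, Mena and Pr\"unster, 2005) is the normalization of such a measure with $\alpha=1/2$.

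\begin{theorem}\label{priors}
Let $\mu$ be a completely random measure of index $\alpha$, the normalization of such a measure, or a two-parameter Poisson-Dirichlet process with parameters $\alpha$ and $\vartheta>-\alpha$. Let $p_n$ be its $n$th largest weight.
\begin{enumerate}
\item For all $\mu_n\in\mathcal S_n$, all couplings and all $\kappa<\kappa_\alpha$,
\[
\PP\{d_L(\mu_n,\mu)>\kappa\,p_n\log n\}\to1.
\]
\item There are $\mu_n\in\mathcal S_n$ and couplings such that
\[
\frac{d_L(\mu_n,\mu)}{p_n\log n}\to\kappa_\alpha\quad\text{and}\quad\frac{d_\infty(\mu_n,\mu)}{p_n\log n}\to\kappa_\alpha\quad\text{in probability}.
\]
If $\mu$ is a probability measure, the $\mu_n$ can be taken to be probability measures.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (\ref{H}), the law of large numbers for the Poisson process gives
\begin{equation}\label{pn}
p_n\sim\Big(\frac{a}{\Gamma(1-\alpha)\,n}\Big)^{1/\alpha}\qquad\text{almost surely}.
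\end{equation}
Normalization multiplies all weights by one random factor, and (A5) reduces the Poisson-Dirichlet case to this one. So Theorem \ref{lower} gives part 1. For part 2, it remains to bound $d_\infty$ from above.

Let $\mu$ be completely random. Fix $\epsilon>0$ and $D>D_\alpha$, and take $K$ and $\nu_B$ from Lemma \ref{regular} with $k\ge2\gamma+2$. Put $T=n/(1+2\epsilon)$ and $\delta=(a/T)^{1/\alpha}$. Map the locations by $\theta\mapsto T\Pi(\theta)$ and divide the weights by $\delta$. Then $\mu$ becomes a subordinator on $[0,T]$ with L\'evy density $\delta\rho(\delta s)/T$.

Replace this L\'evy measure by $\nu$ on $(0,\sqrt T]$. The law changes in total variation by at most the integral in (\ref{H}) restricted to $(0,\delta\sqrt T]$, which tends to $0$. So Theorem \ref{coupling} applies, with $\nu_T$ the part of the new L\'evy measure above $K$.

The process $Y$ is compound Poisson. Its number of jumps on $[0,T]$ has mean at most $(1+\epsilon+o(1))T$, and so is at most $n$ with probability $1-o(1)$. Keep at most $n$ of its jumps, chosen by size, add zero weights if needed, and undo the scaling. This gives $\mu_n\in\mathcal S_n$ such that, with probability $1-o(1)$,
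\[
d_\infty(\mu_n,\mu)\le(D/2+\epsilon)\,\delta\log n,\qquad|\mu_n(\mathbb R)-\mu(\mathbb R)|\le\epsilon\,\delta\log n .
\]
By (\ref{pn}), $\delta\sim\{(1+2\epsilon)\Gamma(1-\alpha)\}^{1/\alpha}p_n$.

For the normalized measures, we use
\[
d_\infty\Big(\frac{\mu_n}{\mu_n(\mathbb R)},\frac{\mu}{\mu(\mathbb R)}\Big)\le\frac{d_\infty(\mu_n,\mu)+|\mu_n(\mathbb R)-\mu(\mathbb R)|}{\mu(\mathbb R)},
\]
taking a single unit weight on the negligible event $\mu_n=0$. For the Poisson-Dirichlet process with $\vartheta>0$, carry out the construction conditionally on the variable $a$ in (A5). For $\vartheta<0$, use one atom for the first term in (A5) and $n-1$ atoms for the rest. In every case the weights remain independent of the locations.

Finally, let $\epsilon\downarrow0$ and $D\downarrow D_\alpha$ slowly enough with $n$. Together with part 1 and $d_L\le d_\infty$, this proves part 2.
\end{proof}

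The coupling is needed only to bound the error. The measure $\mu_n$ itself is easy to generate once $K$ and $\nu_B$ are chosen, and these depend on $\alpha$, $\epsilon$ and $D$ but not on $n$ or $\rho$.
\begin{enumerate}
\item Set $T=n/(1+2\epsilon)$ and $\delta=(a/T)^{1/\alpha}$.
\item Generate the points of a Poisson process with intensity $\rho$ on $(K\delta,\infty)$.
\item Generate the points of an independent Poisson process with intensity $T\nu_B$, and multiply them by $\delta$.
\item Use the points from steps 2 and 3 as weights, keeping the $n$ largest if there are more.
\item Attach i.i.d.\ locations from $\Pi$, and normalize if a probability measure is required.
\end{enumerate}

The beta process of Hjort (1990), which is the example treated by Al-Labadi (2016), corresponds to $\alpha=0$. Its jumps and their locations form a Poisson process with intensity $c(z)s^{-1}(1-s)^{c(z)-1}ds\,dA_0(z)$ on $(0,1)\times[0,t_0]$. Here the answer is different and elementary.

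\begin{proposition}\label{beta}
Let $\mu$ be a beta process with $c$ bounded, $A_0$ having a bounded density, and $\int c\,dA_0>0$. With probability tending to $1$, every measure carried by at most $n$ points is at L\'evy distance at least $p_{n+1}/2$ from $\mu$. Keeping the $n$ largest atoms gives an error $O_P(p_{n+1})$.
\end{proposition}

\begin{proof}
The number of jumps exceeding $s$ is Poisson with mean of order $\log(1/s)$. So $e^{-n^2}<p_{n+1}<n^{-5}$ with probability $1-o(1)$. The locations of the jumps exceeding $e^{-n^2}$ have intensity $O(n^2)$, so with probability $1-O(1/n)$ no two are within $n^{-5}$.

On these events, suppose that $d_L(\mu,\mu')<h<p_{n+1}/2$. Then $\mu'$ charges each of the $n+1$ disjoint intervals $[\theta_i-h,\theta_i+h]$, $i\le n+1$. This proves the first claim. Given $p_{n+1}$, the smaller jumps form a Poisson process whose expected sum is $O(p_{n+1})$, which proves the second.
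\end{proof}

\section{Comparison to Other Methods}

Table 1 compares three ways of using $n$ atoms for the priors of Theorem \ref{priors}.

A truncation keeps $n$ atoms of $\mu$ unchanged. Its L\'evy distance from $\mu$ equals the discarded mass, which is at least $\sum_{i>n}p_i\sim\alpha np_n/(1-\alpha)$.

The second approach keeps the locations $\theta_1,\ldots,\theta_n$ of the largest atoms and changes their weights, with all weights independent of all locations. Given the weights and these locations, the value of $\sum_{i>n}p_i\delta_{\theta_i}$ at a median of $\Pi$ is asymptotically normal with variance of order $np_n^2$. The error in $d_\infty$ is therefore at least of order $\sqrt n\,p_n$.

This explains why the rate (\ref{main}) is not seen by comparing two series term by term. The locations of the small atoms must be coupled anew.

\begin{table}[htbp]
\caption{Error in $d_\infty$ with $n$ atoms. The first two rows are lower bounds. The last column gives the orders for the normalized inverse-Gaussian process, for which $\pi/8\le\kappa_{1/2}\le\pi/2$ by Lemma \ref{constant}.}
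\begin{center}
\begin{tabular}{lll}
\hline\hline
Method&Error&Order for $\alpha=1/2$\\
\hline
Truncation&$\alpha np_n/(1-\alpha)$&$n^{-1}$\\
New weights, same locations&order $\sqrt n\,p_n$&$n^{-3/2}$\\
Best sum of the form (\ref{sum})&$\kappa_\alpha p_n\log n$&$n^{-2}\log n$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

For the standard power-law priors, the best sum of the form (\ref{sum}) has error $\kappa_\alpha p_n\log n$ to first order. It is attained by keeping the law of the large jumps and drawing the other weights from a nearly optimal solution of (\ref{band}). For the beta process, no choice of weights improves on the order achieved by Ferguson-Klass truncation.

We have characterized and bounded $D_\alpha$, but have not found it in closed form. Theorem \ref{coupling} makes essential use of large jumps, so it does not determine the optimal constant for coupling a random walk with Brownian motion.

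\section*{References}
\begin{description}
\item Al-Labadi, L. (2016). On metrizing vague convergence of random measures with applications on Bayesian nonparametric models. arXiv:1610.03083.
\item Asmussen, S. and Rosi\'nski, J. (2001). Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.} 38, 482--493.
\item B\'artfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.} 1, 161--168.
\item Brix, A. (1999). Generalized gamma measures and shot-noise Cox processes. \emph{Adv. Appl. Probab.} 31, 929--953.
\item Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25, 1256--1288.
\item Dereich, S. (2011). Multilevel Monte Carlo algorithms for L\'evy-driven SDEs with Gaussian correction. \emph{Ann. Appl. Probab.} 21, 283--311.
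\item Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23, 103--111.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann. Math. Statist.} 43, 1634--1643.
\item Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. \emph{Ann. Statist.} 11, 286--295.
\item Kohatsu-Higa, A., Ortiz-Latorre, S. and Tankov, P. (2014). Optimal simulation schemes for L\'evy driven stochastic differential equations. \emph{Math. Comp.} 83, 2293--2324.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131, and 34, 33--58.
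\item Lee, J., Miscouridou, X. and Caron, F. (2023). A unified construction for series representations and finite approximations of completely random measures. \emph{Bernoulli} 29. arXiv:1905.10733.
\item Lijoi, A., Mena, R. H. and Pr\"unster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. \emph{J. Amer. Statist. Assoc.} 100, 1278--1291.
\item Mason, D. M. and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. \emph{Probab. Surv.} 9, 439--479.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2024). Independent finite approximations for Bayesian nonparametric inference. \emph{Bayesian Anal.} 19. arXiv:2009.10780.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 855--900.
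\item Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). \emph{Trudy Inst. Mat. SO AN SSSR} 3, 4--49.
\item Teh, Y. W. and G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{Advances in Neural Information Processing Systems} 22.
\item Wolpert, R. L. and Ickstadt, K. (1998). Simulation of L\'evy random fields. In \emph{Practical Nonparametric and Semiparametric Bayesian Statistics}, 227--242. Springer.
\end{description}

\appendix
\section{Classical Results Used in the Proofs}

\noindent\textbf{$\bullet$ (A1) Strong approximation} (Sakhanenko, 1984). Let $\xi_1,\ldots,\xi_m$ be independent and centered, with $\lambda\E|\xi_j|^3e^{\lambda|\xi_j|}\le\E\xi_j^2<\infty$ for all $j$. They can be coupled with independent centered normal variables $\xi_j^*$ of the same variances so that, for an absolute constant $c>0$,
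\[
\E\exp\Big\{c\lambda\max_{l\le m}\Big|\sum_{j\le l}(\xi_j-\xi_j^*)\Big|\Big\}\le1+\lambda\Big(\sum_j\E\xi_j^2\Big)^{1/2}.
\]

\smallskip
\noindent\textbf{$\bullet$ (A2) Cram\'er's theorems.} Let $S_r$ be a sum of $r$ i.i.d.\ variables with a finite moment generating function, mean $c_1$, variance $c_2>0$ and rate function $I$. Then $S_r/r$ satisfies the large deviation principle with rate $I$. If $0\le\hat x=(x-rc_1)/\sqrt{rc_2}=o(\sqrt r)$, then
\[
\PP(S_r>x)=(1-\Phi(\hat x))\,e^{\hat x^2/2-rI(x/r)}\Big\{1+O\Big(\frac{1+\hat x}{\sqrt r}\Big)\Big\},
\]
and the analogous formula holds for the lower tail (Petrov, 1975, Chapter VIII).

\smallskip
\noindent\textbf{$\bullet$ (A3) Edgeworth expansion} (Feller, 1971, Section XVI.4). Suppose that two laws have the same first $k\ge3$ moments, and that their characteristic functions satisfy Cram\'er's condition $\limsup_{|t|\to\infty}|\varphi(t)|<1$. Then the distribution functions of their $r$-fold convolutions differ uniformly by $o(r^{-(k-2)/2})$.

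\smallskip
\noindent\textbf{$\bullet$ (A4) Negative association} (Joag-Dev and Proschan, 1983). If fixed nonnegative weights are placed at independent locations, the masses $W_j$ of disjoint sets are negatively associated. In particular, $\PP(W_j>y\text{ for all }j)\le\prod_j\PP(W_j>y)$.

\smallskip
\noindent\textbf{$\bullet$ (A5) Poisson-Dirichlet representations} (Pitman and Yor, 1997). The process with parameters $(\alpha,0)$ is the normalized stable process. For $\vartheta>0$, the process with parameters $(\alpha,\vartheta)$ is the normalization of a random measure that, given a gamma variable $a$ with shape $\vartheta/\alpha$ and unit scale, is completely random with L\'evy measure $ae^{-s}\nu(ds)$. For every $\vartheta>-\alpha$, it has the law of $W\delta_\theta+(1-W)\mu'$. Here $W$ is beta$(1-\alpha,\vartheta+\alpha)$, $\theta\sim\Pi$, $\mu'$ has parameters $(\alpha,\vartheta+\alpha)$, and the three are independent.

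\end{document}
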